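# Semi-supervised Learning of Bayesian Network Classifiers: Which Structures Degrade, and a Sharp Threshold for Total Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can harm a maximum likelihood classifier whose model is incorrect. Cohen, Cozman, Sebe, Cirelo and Huang explained this with a limit theorem, and asked for necessary and sufficient conditions for degradation. In this paper we strengthen their theorem for two-class Bayesian networks with discrete features. We remove its hypotheses for almost every distribution, and we show that the behavior of the limit is governed by an index $\kappa$ of the graph. If $\kappa=1$, unlabeled data have no effect on the classifier. Otherwise, any fraction of them can raise the error by nearly $1/2$. When the labeled fraction is at least $1/\kappa$, they can take the error from nearly $0$ to nearly $1$. For Naive Bayes with $d$ features, this total reversal is possible if and only if the labeled fraction is at least $1/d$. Finally, we show that above this threshold the error can follow any continuous curve, to any accuracy.

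**Keywords:** Semi-supervised learning, misspecification, Bayesian network classifiers, Naive Bayes, Brascamp–Lieb inequality.

## I. Introduction

Labels are often the costly part of a training set. A generative classifier can use samples that lack them by adding their marginal log-likelihood to its objective, but this sometimes increases the classification error. Cohen et al. [1] identified the cause. Their Theorem 1 assumes White's regularity conditions [2] and an identifiable feature marginal. It shows that the estimator is asymptotically normal around the maximizer of a convex combination of the supervised and unsupervised objectives. The limit therefore depends on the labeled fraction $\lambda$. The theorem does not say for which models this dependence is harmful, or how harmful it can be. Necessary and sufficient conditions for degradation are the first open question of [1].

The closest later work is that of Yang and Priebe [3], who give conditions for degradation in misspecified finite mixtures. Chen et al. [4] bound the excess cross-entropy of a method-of-moments estimator when the data follow an Ising model. The asymptotic analysis has been extended to other labeling mechanisms [5, 6], and modified likelihoods have been proposed to avoid degradation [7, 8]. To our knowledge, neither the network structures that can degrade nor the worst-case size of the degradation have been characterized.

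We answer the question of [1] at the level of structures, with a condition that can be read from the graph. We also find a sharp threshold for the most severe degradation. Its direction is unexpected: with Naive Bayes, a small proportion of unlabeled data can reverse almost every decision of an almost perfect classifier, while a large proportion cannot. All results concern two classes, finite alphabets and global maxima of the likelihood.

Section II states the theorem and develops the basic tools. Section III identifies the structures that degrade. Section IV constructs arbitrary error curves, and Section V proves the converse bounds. Section VI concludes.

## II. The limit of learning from labeled and unlabeled data

We begin with notation. The class $C$ takes the values $\pm1$. Each of the features $X=(X_1,\dots,X_d)$ has a finite alphabet with at least two letters. Samples are drawn independently from a strictly positive distribution $P$, and each keeps its label with probability $\lambda\in(0,1]$, independently of everything else. We put $\mu=1-\lambda$. Expectations and $L^2$ norms refer to $P$ unless indicated otherwise.

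A *structure* $G$ is a directed acyclic graph on $C$ and the features. Its model consists of the positive distributions $q_\theta$ that factorize according to $G$, where $\theta\in\mathbb R^D$ lists the logits of the conditional probability tables. The objective of [1] is

$$F_\lambda(\theta)=\lambda E\log q_\theta(C,X)+\mu E\log q_\theta(X).\tag{1}$$

A *fit at $\lambda$* is a maximizer of (1). A fit at $1$ is *supervised*. We call $P$ *regular at $\lambda$* if the fit is unique and the Hessian of $F_\lambda$ is nonsingular there.

The *discriminant* and the *error* of $q$ are

$$s(x)=\tfrac12\log\frac{q(1,x)}{q(-1,x)},\qquad \mathbf e(q)=P(Cs<0)+\tfrac12P(s=0).$$

For $0<\lambda<1$, the *worst-case degradation* of $G$ is

$$\Delta(\lambda)=\sup\,\{\mathbf e(q_\lambda)-\mathbf e(q_1)\}.$$

The supremum is over alphabets, distributions $P$, and fits $q_\lambda$ at $\lambda$ and $q_1$ at $1$. We speak of *total reversal* when $\Delta(\lambda)=1$.

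Let $A_0$ be the set of parents of $C$. For each child $i$ of $C$, let $B_i$ be its set of parents other than $C$, and let $A_i=B_i\cup\{i\}$.

*Definition 1:* The *index* $\kappa$ of $G$ is $\infty$ if some child of $C$ has two nonadjacent parents, possibly including $C$ itself, that are not both parents of $C$. Otherwise, $\kappa$ is the number of inclusion-maximal sets among $A_0$ and the $A_i$.

Naive Bayes has $\kappa=d$. A tree-augmented (TAN) structure [9] with $d\ge2$ has $\kappa=d-1$.

**Theorem 1:** Let $G$ be any structure.

(a) For all alphabets and every $\lambda\in(0,1]$, the distributions regular at $\lambda$ form an open set of full Lebesgue measure. For each of them, the maximum likelihood estimate from $N$ samples converges almost surely to the maximizer $\theta^*_\lambda$ of (1), and
$$\sqrt N(\hat\theta_N-\theta_\lambda^*)\Rightarrow\mathcal N(0,H^{-1}VH^{-1}).$$
Here $H=\nabla^2F_\lambda$ and $V=\lambda E[(\nabla\log q_\theta(C,X))^{\otimes2}]+\mu E[(\nabla\log q_\theta(X))^{\otimes2}]$, both at $\theta_\lambda^*$.

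(b) If $\kappa=1$, the fitted posterior does not depend on $\lambda$, and $\Delta\equiv0$.

(c) If $\kappa\ge2$, then $\Delta(\lambda)\ge1/2$ for every $\lambda\in(0,1)$. Moreover, $\Delta(\lambda)=1$ whenever $\lambda\ge1/\kappa$, where $1/\infty=0$.

(d) If $\kappa<\infty$, then $\Delta(\lambda)<1$ for all sufficiently small $\lambda$. For Naive Bayes, $\Delta(\lambda)<1$ for every $\lambda<1/d$.

(e) Suppose $2\le\kappa<\infty$. For every continuous $y:[1/\kappa,1]\to[0,1]$ and every $\varepsilon>0$, there is a single $P$, on suitable alphabets, such that every fit at every $\lambda\in[1/\kappa,1]$ satisfies
$$y(\lambda)-\varepsilon<P(Cs<0)\le P(Cs\le0)<y(\lambda)+\varepsilon.\tag{2}$$
□

The formulas in (a) are those of [1]. What (a) adds is that, outside a null set, they need no hypotheses. In particular, they do not need an identifiable marginal, which these networks never have because the two classes can be exchanged. Parts (c)–(e) are the main contribution.

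### A. Regularity holds almost everywhere

For every $(c,x)$ we have $F_\lambda(\theta)\le\lambda P(c,x)\log q_\theta(c,x)$. The upper level sets of $F_\lambda$ are therefore compact, locally uniformly in $(P,\lambda)$. Fits thus exist and have the following *limit property*: if $(P_n,\lambda_n)\to(P,\lambda)$ on fixed alphabets, any sequence that is within $o(1)$ of maximizing the corresponding objectives has a subsequence converging to a fit for $(P,\lambda)$.

*Proof of (a).* Write $F_\lambda=\sum_{c,x}P(c,x)\ell_\theta(c,x)$, where $\ell_\theta=\log q_\theta(x)+\lambda\log q_\theta(c|x)$. Differences in $c$ recover the posterior from $\ell_\theta$, and then the marginal is recovered too. Hence $\theta\mapsto\ell_\theta$ is an injective immersion.

Let $P$ range over the open positive orthant. The function $P\mapsto\max_\theta F_\lambda$ is convex, hence differentiable almost everywhere. Every maximizer supplies a subgradient $\ell_\theta$, so the maximizer is unique for almost every $P$.

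The vectors $\nabla\ell_\theta(c,x)$ span $\mathbb R^D$, so $(\theta,P)\mapsto\nabla F_\lambda$ is a submersion. By parametric transversality [10], for almost every $P$ zero is a regular value of $\theta\mapsto\nabla F_\lambda$. That is, every critical point is nondegenerate. Both conclusions pass to the simplex by homogeneity.

The limit property and the implicit function theorem give openness. The same argument shows that $\hat\theta_N$ is a smooth function of the empirical frequencies near their expectations. The strong law and the delta method finish the proof. □

Our lower bounds on $\Delta$ come from strict lower bounds on $P(Cs<0)$ and strict upper bounds on $P(Cs\le0)$, valid for all fits. These survive small changes of $P$, by the limit property. They therefore hold for distributions regular at both $\lambda$ and $1$, and under any rule for breaking ties.

### B. A variational form

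Let $\eta=E[C|X]$, and let $\Pi_A$ denote conditional expectation given $X_A$. For a function $m(x)\in[-1,1]$, put $P_m(c,x)=P(x)(1+cm(x))/2$. Define

$$\psi(u)=\tfrac12\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big].$$

Write $\sum^*_A\phi(A)$ for $\phi(A_0)+\sum_i[\phi(A_i)-\phi(B_i)]$, where $i$ runs over the children of $C$. Set

$$\Psi(m)=\sum\nolimits_A^*E\psi(\Pi_Am),\qquad S(m)=\sum\nolimits_A^*\operatorname{artanh}\Pi_Am,\qquad T=\sum\nolimits_A^*\Pi_A.$$

The operator $T$ is a sum of orthogonal projections. For functions $r(x)\in[-1,1]$, let

$$\Phi_\lambda(r)=\Psi(\lambda\eta+\mu r)-\mu E\psi(r).$$

The next lemma specializes the variational description of EM due to Neal and Hinton [11].

**Lemma 1:** Let $c_P$ be the optimal supervised log-likelihood for $P_m$ with $m=0$. For $0\le\lambda\le1$,
$$\sup F_\lambda=c_P+\mu\log2+\max\Phi_\lambda.$$
If $\lambda>0$ and $q$ is a fit with discriminant $s$, then $r=\tanh s$ maximizes $\Phi_\lambda$, $q$ is the supervised fit to $P_{\lambda\eta+\mu r}$, and
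$$s=S(\lambda\eta+\mu\tanh s).\tag{3}$$
The function $\Psi$ is even and vanishes at $0$. It is uniformly continuous in $L^1$, with a modulus depending only on $G$. Finally,
$$\Psi(m)\ge\tfrac12\langle m,Tm\rangle,\qquad \Psi(m')\ge\Psi(m)+E[(m'-m)S(m)]\ \text{ if }|m|<1.\tag{4}$$

*Proof.* For $|m|<1$, the supervised fit to $P_m$ copies its conditional probability tables. Bayes' rule gives
$$P_m(x_i|c,x_{B_i})=P(x_i|x_{B_i})\,\frac{P_m(c|x_{A_i})}{P_m(c|x_{B_i})}.$$
This fit therefore has discriminant $S(m)$ and log-likelihood $c_P+\Psi(m)$. The latter is also the supremum of the log-likelihood when $m$ takes the values $\pm1$.

By Gibbs' inequality,
$$\log q(x)=\max_{|r|\le1}\Big[\sum_c\tfrac{1+cr}2\log q(c,x)+\log2-\psi(r)\Big],$$
with maximum at $r=\tanh s(x)$. Maximizing jointly over $q$ and $r$ proves the claims up to (3).

Uniform continuity follows from that of $\psi$, because each $\Pi_A$ contracts $L^1$. The first inequality in (4) is Jensen's inequality for the nonnegative convex function $\psi(u)-u^2/2$. The second follows by evaluating the supervised fit to $P_m$ under $P_{m'}$. □

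### C. Structures of finite index

Suppose $\kappa=k<\infty$, and order the children of $C$ topologically after the index $0$. Every member of $B_i$ is adjacent to $C$. If $B_i\not\subseteq A_0$, let $j$ be the last child of $C$ in $B_i$. Every other member of $B_i$ is adjacent to $j$ and precedes it, so $B_i\subseteq A_j$. Thus

$$\text{each }B_i\text{ is contained in an earlier }A_j.\tag{5}$$

The tables of vertices other than $C$ and its children contribute a separate summand to (1), and do not affect $s$. We may therefore delete the features outside $\bigcup_{i\ge0}A_i$ and join all pairs in $A_0$. The parents of every vertex are then pairwise adjacent. Such a network defines the same model as its undirected graph, which is decomposable [12].

If $K_1,\dots,K_k$ are the maximal sets of Definition 1, this *reduced model* is

$$q(c,x)\propto\exp\sum_{j=1}^kh_j(c,x_{K_j}).\tag{6}$$

The $K_j$ can be ordered so that each meets the union of its predecessors inside a single predecessor. The supervised fit is the product of the clique marginals divided by the separator marginals [12].

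*Proof of (b).* For $k=1$ the reduced model is saturated. As $F_\lambda=E\log q(X)+\lambda E\log q(C|X)$, every fit has posterior $P(C|X_{K_1})$. □

Part (b) is the known insensitivity of diagnostic models to unlabeled data [13]. Graphical conditions of this kind also govern the collapsibility of estimates in contingency tables [14].

## III. Structures that degrade

We now perturb distributions whose fits have discriminant zero. First-order analysis of misspecification with incomplete data appears in [15]. We need the following form of it.

**Lemma 2:** Let $J\subset(0,1]$ be compact, and suppose $\Pi_{A_i}\eta=0$ for all $i\ge0$. Suppose that, for each $\lambda\in J$, $\mu\|T\|<1$ and all fits have discriminant zero. Keep $P(X)$ fixed and replace $\eta$ by $\eta+\delta b$. As $\delta\downarrow0$, all fits satisfy, uniformly on $J$,
$$s/\delta\longrightarrow\lambda(I-\mu T)^{-1}Tb.\tag{7}$$

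*Proof.* The limit property gives $s\to0$ uniformly. Equation (3) becomes
$$s=S(\lambda\delta b+\mu\tanh s)=\lambda\delta Tb+\mu Ts+O(\delta^3+\|s\|^3).$$
Inverting $I-\mu T$ first gives $s=O(\delta)$, and then (7). □

### A. Model is incorrect

Both examples below start from the same *base distribution*. Let $\Xi$ be a nonempty set of features such that no member of $\Xi\cup\{C\}$ has all the others among its parents. Take independent features, with those in $\Xi$ being fair signs. Put $Y=\prod_{v\in\Xi}X_v$ and $\eta=(1-\alpha)Y$, with $\alpha>0$ small.

Every variable is then independent of its parents, so the supervised fit is $P(x)/2$. It maximizes both terms of (1), and the first term has negative definite Hessian. Hence the base is regular at every $\lambda$, with discriminant zero.

*Example 1 (finite index, degradation $1/2$):* Suppose $2\le\kappa<\infty$, and fix $\lambda\in(0,1)$. There are nonadjacent neighbors $u,v$ of $C$ that are not both parents of $C$, since otherwise the $A_i$ would be nested. By Definition 1, no $A_i$ contains both.

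Start from the base with $\Xi=\{u,v\}$ and all features fair signs. Give $X_u,X_v$ a small correlation $\beta>0$, and set $\eta=(1-\alpha)(X_uX_v-\beta)$. Then $\Pi_{A_i}\eta=0$ for all $i$, and
$$T1=1,\qquad T(X_u\pm X_v)=(1\pm\beta)(X_u\pm X_v).$$

At $\beta=0$, every product of features is an eigenfunction of $T$ with eigenvalue $0$ or $1$. For small $\beta$, therefore, $\mu\|T\|$ stays bounded away from $1$. Any fitted $s$ is small and satisfies $s=\mu Ts+O(\|s\|^3)$, so it is zero. Lemma 2 applies with $J=\{\lambda,1\}$.

Choose $1-\mu\beta/\lambda<c_+<1<c_-<1+\mu\beta/\lambda$, and choose $b$ with
$$Tb=1+\tfrac12c_+(X_u+X_v)+\tfrac12c_-(X_u-X_v).$$
This is the limit (7) for the supervised fit. It is negative only at $(X_u,X_v)=(-1,1)$. At $\lambda$, the coefficients $c_\pm$ are multiplied by $\lambda/(\lambda\mp\mu\beta)$, and the limit is negative only at $(-1,-1)$. Neither limit vanishes anywhere.

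As $\alpha,\beta,\delta$ are made small in this order, $C=X_uX_v$ with probability approaching one. The two errors approach $1/4$ and $3/4$, so $\Delta(\lambda)\ge1/2$. □

*Example 2 (infinite index, total reversal):* Suppose $\kappa=\infty$, fix $\lambda\in(0,1)$, and let $i$ be a child as in Definition 1. If some $v\in B_i$ is not adjacent to $C$, let $\Xi=\{v\}$. Otherwise let $\Xi$ be the nonadjacent pair from that definition. In either case $\Xi\subseteq B_i$ defines a base.

Let $X_i$ equal $0$ with probability $1-\alpha$, and $\pm1$ with probability $\alpha/2$ each. Let the other features be fair signs, and take $\eta=Y(1-\alpha+\delta X_i)$.

For small $\delta>0$ the fit at $\lambda$ is unique. It is therefore invariant under flipping any feature outside $\Xi\cup\{i\}$, and under flipping any two members of $\Xi\cup\{C\}$. Consequently $\tanh s=Yr(X_i)$ for some function $r$. Put
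$$m(x)=\lambda(1-\alpha+\delta x)+\mu r(x),\qquad \bar m=Em(X_i),\qquad \bar r=Er(X_i).$$
In (3), all terms except those of the child $i$ vanish or cancel. Thus $\operatorname{artanh}r=\operatorname{artanh}m-\operatorname{artanh}\bar m$, which rearranges to
$$\lambda\delta x+\mu(r(x)-\bar r)=\frac{(1-\bar m^2)\,r(x)}{1+\bar m\,r(x)}.\tag{8}$$

As $\delta\to0$ we have $r\to0$ and $\bar m\to\lambda(1-\alpha)>0$. Equation (8) shows that $r\not\equiv0$, and averaging it gives $E[r/(1+\bar mr)]=0$. Hence $\bar r=E[\bar mr^2/(1+\bar mr)]>0$. At $x=0$, (8) reads
$$r(0)\Big[\frac{1-\bar m^2}{1+\bar mr(0)}-\mu\Big]=-\mu\bar r.$$
The bracket tends to $\lambda-\lambda^2(1-\alpha)^2>0$. So $r(0)<0$ for small $\delta$, and the fit at $\lambda$ predicts $-Y$ when $X_i=0$.

Now add $\delta'Y1_{\{X_i=0\}}$ to $\eta$, with $\delta'>0$ small enough to preserve this prediction. The supervised discriminant is $\operatorname{artanh}\eta-\operatorname{artanh}E[\eta|Y]$, which now has the sign of $Y$ when $X_i=0$. The event $\{X_i=0,\ C=Y\}$ has probability greater than $1-3\alpha/2$. Letting $\alpha\to0$ gives $\Delta(\lambda)=1$. □

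The remaining assertion of (c) follows from (e), by taking $y(1)=0$ and $y(\lambda)=1$.

### B. Model is correct

The examples also show that the structures that can gain from unlabeled data are exactly those that can lose.

Suppose $P=q_\theta$. Let $\mathcal I$ and $\mathcal I_u$ be the Fisher informations of $(C,X)$ and of $X$, and let $\rho_j\in[0,1]$ be the eigenvalues of $\mathcal I^{-1}\mathcal I_u$. Such a $P$ is regular, for the same reason as the base. Multiply the excess conditional log loss of $\hat\theta_N$ by the number of labels. By (a) and a Taylor expansion, this has a limit law with mean
$$R(\lambda)=\frac12\sum_j\frac{1-\rho_j}{1+\rho_j\mu/\lambda}.$$

**Corollary 1:** If $\kappa=1$, then $R$ is constant. If $\kappa\ge2$, then on the alphabets of the examples $R(\lambda)<R(1)$ for almost every $\theta$ and all $\lambda<1$.

*Proof.* For $\kappa=1$, the proof of (b) applies to the sample likelihood, so the estimated posterior ignores the unlabeled data.

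For $\kappa\ge2$, it suffices to show that the analytic function $\sum_j\rho_j(1-\rho_j)$ of $\theta$ is not identically zero. Suppose it is. Then the span of the components of $\nabla\log q_\theta(C,X)$ has a basis of functions $f$ with $E_\theta[f|X]\in\{0,f\}$. Thus $\nabla\log q_\theta(X)=E_\theta[\nabla\log q_\theta(C,X)|X]$ is a linear transform of $\nabla\log q_\theta(C,X)$. For every $P$, the supervised fit is then a critical point of $F_\lambda$.

For $P$ near the base, the only critical point near the base fit is the fit at $\lambda$. The two fits would coincide, contradicting the examples. □

## IV. Arbitrary error curves

We prove (e), first for Naive Bayes and then for every structure of finite index. Throughout this section $k=\kappa\ge2$ and $J=[1/k,1]$.

### A. Naive Bayes

To control the global maximum we use the inequality
$$E\prod_jh_j(X_j)\le\prod_j\big(Eh_j(X_j)^p\big)^{1/p}\quad\text{for all }h_j\ge0.\tag{9}$$
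It holds for a centered Gaussian vector with unit variances whose covariance is at most $pI$. This is the Brascamp–Lieb inequality in the form of [16, Theorem 1(i)]. The next proof combines its entropic dual [17] with the contraction of a binary symmetric channel [18].

**Lemma 3:** For Naive Bayes, suppose that (9) holds with $p\ge1$ and that $E[C|X_j]=0$ for all $j$. Then $\|T\|\le p$, and all fits have discriminant zero when $\mu p<1$.

*Proof.* For a law $\nu$ of $X$, take $h_j=(d\nu_j/dP_j)^{1/p}$ in (9). Jensen's inequality gives $\sum_j\mathrm{KL}(\nu_j\|P_j)\le p\,\mathrm{KL}(\nu\|P_X)$. Apply this to the two class-conditional laws of $P_r$ and average:
$$\Psi(r)-\psi(Er)\le p\,[E\psi(r)-\psi(Er)].$$
Hence $\Psi(r)\le pE\psi(r)$. Expanding at $r=0$ gives $\|T\|\le p$.

The function $\mu^2\psi(u)-\psi(\mu u)$ is nonnegative and convex, so $\Psi(\mu r)\le\mu^2\Psi(r)$. Therefore
$$\Phi_\lambda(r)=\Psi(\mu r)-\mu E\psi(r)\le\mu(\mu p-1)E\psi(r).$$
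If $\mu>0$, the only maximizer is $r=0$. If $\mu=0$, then $s=S(\eta)=0$. □

**Proposition 1:** Part (e) holds for Naive Bayes.

*Proof.* Fix $0<\alpha<\min(\varepsilon,1)/5$.

*Step 1: a class that no single feature predicts.* For $0<\tau<1$, let $\gamma_\tau$ be the centered Gaussian law on $\mathbb R^k$ with unit variances and correlations $-(1-\tau)/(k-1)$. The largest eigenvalue of its covariance is
$$p=\frac{k-\tau}{k-1}\in(1,2),\qquad\text{so that}\qquad\mu p\le1-\tau/k\ \text{ on }J.$$
Write $\Sigma=\sum_jZ_j$. Choose a continuous, compactly supported $\chi:\mathbb R^k\to[0,1]$ that is even and permutation invariant. Let it equal $1$ on a cube whose $\gamma_\tau$-probability is at least $1-\alpha$ for every $\tau$. Define the odd function
$$\omega_\tau(z)=E_{\gamma_\tau}[\chi(Z)\operatorname{sign}\Sigma\mid Z_1=z].$$

We claim that $\omega_\tau\to0$ uniformly as $\tau\to0$. The standard normal variable $\Sigma/\sqrt{k\tau}$ has covariance $\sqrt{\tau/k}$ with each $Z_j$. If $z_\tau\to z$, then conditionally on $Z_1=z_\tau$ it becomes standard normal and independent of $Z$ in the limit. Thus $\omega_\tau(z_\tau)\to0$. All the $\omega_\tau$ vanish outside one compact set, which proves the claim.

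Fix $\tau$ with $k\sup|\omega_\tau|<\alpha$, and define $(C,Z)$ as a mixture:

- With probability $1-\alpha$, $Z\sim\gamma_\tau$ and $E[C|Z]=\chi(Z)\operatorname{sign}\Sigma$.
- With probability $\alpha$, $Z\sim\mathcal N(0,I)$ and $E[C|Z]=-\frac{1-\alpha}{\alpha}\sum_j\omega_\tau(Z_j)$.

Both components satisfy (9) and have the same marginals, so $Z$ satisfies (9). With $\rho=(1-\alpha)(1-\tau)$, we have
$$E[C|Z_j]=0,\qquad P(C\ne\operatorname{sign}\Sigma)\le2\alpha,\qquad E[Z_l|Z_j]=-\frac{\rho Z_j}{k-1}\quad(l\ne j).$$

*Step 2: the target curve.* As $\Sigma$ has a positive symmetric density,
$$\mathcal E(g)=P\big(\operatorname{sign}(1+g\Sigma)\ne\operatorname{sign}\Sigma\big)$$
is a continuous decreasing bijection from $\mathbb R$ onto $(0,1)$. Put $t=\mu/\lambda\in[0,k-1]$. By the Weierstrass theorem there is a polynomial $\pi$ with $|\mathcal E(\pi(t))-y(\lambda)|<\alpha$ on $J$.

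Choose an integer $n\ge1$ exceeding its degree. For sufficiently small distinct $\beta_1,\dots,\beta_n>0$, the same inequality holds with $\pi$ replaced by
$$g(t)=\frac{\pi(t)}{\prod_a(1+\rho\beta_at)}=\sum_{a=1}^n\frac{c_a}{1+\rho\beta_at}.$$

*Step 3: tags that supply the eigenvalues.* Take a positive law $\nu$ on $\{0,\dots,n\}$ with $\nu(0)\ge1-\alpha/k$. Take an orthonormal basis $\phi_1,\dots,\phi_n$ of the centered functions in $L^2(\nu)$, with every $\phi_a(0)\ne0$. These choices do not depend on the $\beta_a$. Independently of $(C,Z)$, let $W=(W_1,\dots,W_k)$ have law
$$\prod_j\nu(w_j)\,\Big[1+\sum_a\beta_a\sum_{j<l}\phi_a(w_j)\phi_a(w_l)\Big].$$
For small $\beta_a$ this is positive and has marginals $\nu$. It satisfies $E[\phi_a(W_l)|W_j]=\beta_a\phi_a(W_j)$ for $l\ne j$.

It also satisfies (9) when the $\beta_a$ are small. To see this, normalize $Eh_j^p=1$, which bounds the $h_j$. Strong convexity of $u^p$ on bounded intervals gives $Eh_j\le1-c\operatorname{Var}h_j$, with $c=c(\nu,p)>0$. Hence
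$$E\prod_jh_j(W_j)\le1-\big(c-k^2\max_a\beta_a\big)\max_j\operatorname{Var}h_j\le1.$$
Applying (9) first in $Z$ and then in $W$ proves it for the features $(Z_j,W_j)$.

For these features, $v_a=\sum_jZ_j\phi_a(W_j)/\phi_a(0)$ satisfies $Tv_a=(1-\rho\beta_a)v_a$. Taking $b=1+\sum_ac_av_a/(1-\rho\beta_a)$, we obtain
$$\sigma_\lambda:=\lambda(I-\mu T)^{-1}Tb=1+\sum_a\frac{c_av_a}{1+\rho\beta_at}.$$
This equals $1+g(t)\Sigma$ on the event $W=0$, which has probability at least $1-\alpha$. Hence $|P(C\sigma_\lambda<0)-y(\lambda)|<4\alpha$.

Since $Z$ has a density, $P(\sigma_\lambda=0)=0$. Continuity of $\lambda\mapsto\sigma_\lambda$ in $L^2$ and compactness then give $\sup_JP(|\sigma_\lambda|\le u)\to0$ as $u\downarrow0$.

*Step 4: finite alphabets.* Let $X_j$ consist of $W_j$ and the cell of $Z_j$ in a finite partition of $\mathbb R$ into nondegenerate intervals. The law of $(C,X)$ is positive and satisfies the hypotheses of Lemma 3.

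Refine the partitions so that they generate the Borel sets. By martingale convergence, the corresponding operators $T$ converge strongly to that of Step 3, and their norms are at most $p$. Apply Lemma 2 with the perturbation $E[b|X]$. The Neumann series shows that its limit (7) converges to $\sigma_\lambda$ in $L^2$, uniformly on $J$. A fine partition, followed by a small $\delta$, therefore gives (2). □

### B. Beyond Naive Bayes

We encode the $j$th Naive Bayes feature in $X_{K_j}$, in a way that the overlaps between the sets $K_j$ cannot exploit. The proof uses the cylinder intersections and Cauchy–Schwarz argument of [19], and the weak regularity argument of [20].

**Lemma 4:** Let $\nu_1,\dots,\nu_k$ be positive laws on finite alphabets, let $\mathcal A$ be a finite set, and let $\zeta>0$. There are a positive product law $Q$ on finite alphabets and maps $U_j(x_{K_j})$, independent with laws $\nu_j$ under $Q$, with the following property. For any maps $h_j(x_{K_j})\in\mathcal A$, there is a random tuple of maps $(H_1,\dots,H_k)$, independent of $U$, such that
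$$(U_j,h_j)_{j\le k}\quad\text{and}\quad(U_j,H_j(U_j))_{j\le k}$$
have laws within $\zeta$ in total variation.

*Proof.* For each $j$, give one feature in $K_j$ a table of independent $\nu_j$-distributed entries, indexed by $\{1,\dots,n\}^{|K_j|-1}$. Give every other feature in $K_j$ a uniform index in $\{1,\dots,n\}$. Make all these components independent, and let $U_j$ be the selected entry.

A *cylinder* in $K_j$ is a set $\bigcap_{v\in K_j}D_v$, where $D_v$ depends only on $x_{K_j\setminus\{v\}}$. Let $\|\phi\|_\square$ be the maximum of $|E_Q\phi1_D|$ over cylinders $D$. Applying Cauchy–Schwarz once per coordinate gives
$$\|\phi\|_\square^{2^{|K_j|}}\le E_Q\prod_{\epsilon\in\{0,1\}^{K_j}}\phi(x^\epsilon),$$
where $x^\epsilon$ takes its coordinates from two independent copies according to $\epsilon$. Take $\phi=1_{\{U_j=u\}}-\nu_j(u)$. If the two copies of every index differ, the factors are independent and centered. The right side is thus at most $|K_j|/n$.

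Fix $\xi>0$, and put $I_{j,u,a}=1_{\{U_j=u,\,h_j=a\}}$. There is a partition $\mathcal B_j$, generated by at most $\xi^{-2}$ cylinders, such that
$$\|I_{j,u,a}-E_Q[I_{j,u,a}|\mathcal B_j]\|_\square\le\xi\quad\text{for all }u,a.$$
Indeed, adjoining a cylinder that violates this bound increases $\sum_{u,a}E_Q\big(E_Q[I_{j,u,a}|\mathcal B_j]^2\big)$ by more than $\xi^2$, and this sum is at most $1$.

In $E_Q\prod_jI_{j,u_j,a_j}$, replace the factors one at a time by their conditional expectations. No $K_l$ with $l\ne j$ contains $K_j$, so each other factor omits a coordinate of $K_j$. Once the coordinates outside $K_j$ are fixed, the product of the other factors is an average of cylinder indicators. Each replacement therefore costs at most $\xi$. The result is
$$E_Q\prod_jQ(U_j=u_j|\mathcal B_j)\,Q(h_j=a_j|\mathcal B_j,U_j=u_j),$$
where laws conditioned on null events are chosen arbitrarily.

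Cylinders are closed under intersection. Inclusion–exclusion on the atoms of $\mathcal B_j$ gives
$$E_Q|Q(U_j=u|\mathcal B_j)-\nu_j(u)|\le4^{1/\xi^2}\,\|1_{\{U_j=u\}}-\nu_j(u)\|_\square.$$
This tends to zero as $n\to\infty$, uniformly in the $h_j$. We may thus replace $Q(U_j=u_j|\mathcal B_j)$ by $\nu_j(u_j)$.

The resulting expression is the law of $(U_j,H_j(U_j))_j$ for the following $H$. Draw an independent point from $Q$. Then draw all the $H_j(u)$ independently from $Q(h_j\in\cdot\,|\mathcal B_j,U_j=u)$, evaluated at that point. Choosing $\xi$ small and then $n$ large proves the lemma. □

*Proof of (e).* Let $\tilde P(c,u)$ be the distribution of Proposition 1, with accuracy $\varepsilon/2$. By the limit property there is $\gamma>0$ with the following property. For every $\lambda\in J$, any Naive Bayes distribution within $\gamma$ of the optimal objective has a discriminant $\tilde s$ satisfying
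$$\tilde P(C\tilde s<-\gamma)>y(\lambda)-\varepsilon/2,\qquad\tilde P(C\tilde s\le\gamma)<y(\lambda)+\varepsilon/2.\tag{10}$$

Let $\nu_j$ be the feature marginals of $\tilde P$, and let $w(c,u)=\tilde P(c,u)/\prod_j\nu_j(u_j)$. With $Q$ from Lemma 4, define
$$P(c,x)=w(c,U(x))\,Q(x).$$
We choose $\mathcal A$ and $\zeta$ below. All implied constants depend only on $\tilde P$ and $k$.

Write the members of (6) as $q\propto Q(x)e^{\ell_c}$, where $\ell_c=\sum_jh_j(c,x_{K_j})$. Up to a constant, (1) equals
$$L(h)=E_Q\sum_cw(c,U)\big[\lambda\ell_c+\mu\log(e^{\ell_1}+e^{\ell_{-1}})\big]-\log E_Q\big[e^{\ell_1}+e^{\ell_{-1}}\big].$$
When each $h_j$ depends only on $(c,U_j)$, this is the Naive Bayes objective for $\tilde P$, again up to a constant. Call that restriction $\tilde L$. Then $\max L\ge\max\tilde L$.

By Lemma 1, any fit is the supervised fit to some $P_m$ with
$$k^{-1}\min w\le P_m(c,x)/Q(x)\le2\max w.$$
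The same bounds hold for the clique and separator marginals. The fit thus has a representation with $h_j=O(1)$, whatever $Q$ is.

Round these $h_j$ to a grid of mesh $\xi<\gamma/k$. This changes $L$ by at most $2k\xi$ and $s$ by less than $\gamma$. The pairs $(h_j(1,\cdot),h_j(-1,\cdot))$ now lie in a finite set $\mathcal A$ that does not depend on $Q$ or $\lambda$.

Apply Lemma 4 to the two expectations in $L$, and Jensen's inequality to the last logarithm. We obtain
$$\max\tilde L\le\max L\le E_H\tilde L(H)+O(\xi+\zeta).$$
By Markov's inequality, $H$ satisfies (10) except with probability $O((\xi+\zeta)/\gamma)$.

The $P$-probabilities of the events in (10), for the rounded discriminant, are $Q$-expectations of bounded functions of $(U,h)$. By Lemma 4 they differ by $O(\zeta)$ from their averages over $H$. For small $\xi$ and $\zeta$ this gives (2), for all fits and all $\lambda\in J$. □

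## V. When total reversal is impossible

It remains to prove (d). We consider sequences of distributions, possibly on growing alphabets, and $o(1)$ refers to such a sequence.

**Lemma 5:** Fix $G$ with $\kappa<\infty$ and fix $\lambda\in(0,1)$. If the errors of some fits at $\lambda$ tend to $1$, then their discriminants tend to $0$ in probability, $\max\Phi_\lambda\to0$, and $\|\Pi_{A_i}\eta\|\to0$ for all $i\ge0$.

*Proof.* Put $r=\tanh s$, $m=\lambda\eta+\mu r$ and $m'=\lambda\operatorname{sign}s+\mu r$. The hypothesis gives $P(Cs<0)\to1$, and hence $E|\eta+\operatorname{sign}s|\to0$. Uniform continuity, evenness and $\Phi_\lambda(-r)\le\Phi_\lambda(r)$ give
$$\Psi(m')=\Psi(\lambda\eta-\mu r)+o(1)\le\Psi(m)+o(1).$$
On the other hand, (3) and (4) give
$$\Psi(m')-\Psi(m)\ge\lambda E[|s|-Cs]=2\lambda E\big[|s|1_{\{Cs<0\}}\big].$$
Thus $s\to0$ in probability.

For any $u>0$, (4) now yields $\Psi(m)\le u+\Psi(m1_{\{|s|>u\}})=u+o(1)$. Therefore
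$$0\le\tfrac12\lambda^2\langle\eta,T\eta\rangle\le\Phi_\lambda(0)\le\max\Phi_\lambda\le\Psi(m)\to0.$$
So $\Pi_{A_0}\eta$ and every $(\Pi_{A_i}-\Pi_{B_i})\eta$ tend to zero. Induction using (5) completes the proof. □

### A. The sharp threshold for Naive Bayes

The case $d=1$ is covered by (b). Suppose $d\ge2$, $\lambda<1/d$ and $\Delta(\lambda)=1$. Put $\Lambda=1/\mu<d/(d-1)$.

There is a sequence to which Lemma 5 applies and whose supervised discriminants $f=\sum_jf_j(X_j)$ satisfy $P(Cf>0)\to1$. By moving constants into $f_1$, we may assume that $0$ is a median of each of $f_2,\dots,f_d$.

Let $g_j(X_j)$ be any uniformly bounded sequences of functions. Lemma 5 gives
$$E[Cg_j]\to0.\tag{11}$$
For $|u|\le1$ and fixed $t\in(0,1)$, use Lemma 5, (4) and the bound $\psi(v)\le v^2/2+v^4$:
$$o(1)\ge\Phi_\lambda(tu)\ge\tfrac12\mu^2t^2\langle u,Tu\rangle-\tfrac12\mu t^2\|u\|^2-t^4-o(1).$$
Since $t$ is arbitrary, $\mu\langle u,Tu\rangle\le\|u\|^2+o(1)$ for every uniformly bounded sequence $u$.

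For $u=\sum_j(g_j-Eg_j)$ we have
$$2\|u\|^2=2\sum_j\langle(\Pi_{\{j\}}-\Pi_\emptyset)u,\ g_j-Eg_j\rangle\le\mu\langle u,Tu\rangle+\Lambda\sum_j\operatorname{Var}g_j.$$
Consequently,
$$\operatorname{Var}\sum_jg_j\le\Lambda\sum_j\operatorname{Var}g_j+o(1).\tag{12}$$
Applying (12) to the differences $g_j-g_l$ gives a lower bound as well:
$$\operatorname{Var}\sum_jg_j=d\sum_j\operatorname{Var}g_j-\sum_{j<l}\operatorname{Var}(g_j-g_l)\ge\big(d-(d-1)\Lambda\big)\sum_j\operatorname{Var}g_j-o(1).$$
The coefficient is positive. If $g_2,\dots,g_d$ have median $0$, their means are bounded in absolute value by their standard deviations. The mean of $g_1$ is then controlled by these and by the mean of the sum. In that case,
$$\sum_j\|g_j\|^2\le c_0\Big\|\sum_jg_j\Big\|^2+o(1),\qquad c_0=c_0(d,\lambda).\tag{13}$$

*The case $d=2$.* Take $g_j=\operatorname{sign}f_j$. On $\{Cf>0\}$ we have $C(g_1+g_2)=|g_1+g_2|$. By (11), $\|g_1+g_2\|\to0$. But $\|g_1\|^2+\|g_2\|^2\ge P(f\ne0)\to1$, which contradicts (13).

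*The case $d\ge3$.* Now $\Lambda<3/2$. Put $c_1=d^2/(3/2-\Lambda)$, $\vartheta=1/(4c_1)$ and $Y=\max_j|f_j|$. Since $P(Y>0)\to1$, we can multiply $f$ by positive constants so that
$$P(Y>1)\le\vartheta\le P(Y\ge1).$$
Fix $M\ge1$. Let $g_j$ be $f_j$ clipped to $[-M,M]$, and let $u=\sum_jg_j$.

On $\{Y\le M,\ Cf>0\}$ we have $Cu=|u|$. Thus (11) gives $E|u|\le2dM\,P(Y>M)+o(1)$. Since $|u|\le dM$, (13) implies
$$E(Y\wedge M)^2\le2c_0d^2M^2P(Y>M)+o(1).\tag{14}$$

Next, on $\{Cf>0,\ Cf_j<0\}$ we have $\sum_{l\ne j}|f_l|\ge|f_j|$, and hence $\sum_{l\ne j}|g_l|\ge|g_j|$. Applying (11) to $g_j|g_j|$ gives $E[g_j^21_{\{Cf_j<0\}}]=\frac12\|g_j\|^2+o(1)$. Therefore
$$E\Big(\sum_j|g_j|\Big)^2\ge\tfrac32\sum_j\|g_j\|^2-o(1).$$
By (12), applied to the $|g_j|$, the left side is at most $\Lambda\sum_j\|g_j\|^2+d^2[E(Y\wedge M)]^2+o(1)$. It follows that
$$E(Y\wedge M)^2\le c_1[E(Y\wedge M)]^2+o(1).\tag{15}$$

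Pass to a subsequence along which $Y$ converges in law on $[0,\infty]$ to $Y_*$. Then $P(Y_*>1)\le\vartheta\le P(Y_*\ge1)$. By (15) and Cauchy–Schwarz,
$$\|Y_*\wedge M\|\le\sqrt{c_1}\,\big(1+\sqrt\vartheta\,\|Y_*\wedge M\|\big)=\sqrt{c_1}+\tfrac12\|Y_*\wedge M\|.$$
Hence $EY_*^2<\infty$, so $M^2P(Y_*\ge M)\to0$ as $M\to\infty$. The limit of (14) then forces $EY_*^2=0$. This contradicts $P(Y_*\ge1)\ge\vartheta$. □

The threshold $1/\kappa$ is also exact whenever all the intersections $K_j\cap K_l$, $j\ne l$, are the same set. For each value of the features in that set, (6) is a separate Naive Bayes model with $\kappa$ features. This covers every structure of index $2$ and every star-shaped TAN structure.

### B. General structures of finite index

Suppose $\kappa=k<\infty$ and $\Delta(\lambda_n)=1$ for a sequence $\lambda_n\to0$. We work in the reduced model. By uniform continuity of $\Psi$, the difference $\Phi_{\lambda_n}-\Phi_0$ tends to zero uniformly in $P$ and $r$. Lemma 5 and a diagonal choice then give a sequence with
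$$\max\Phi_0\to0,\qquad\|\Pi_{K_j}\eta\|\to0,\qquad P(Cf>0)\to1,$$
where $f=\sum_jf_j(X_{K_j})$ is the supervised discriminant.

Let $P^\circ$ be the decomposable law of $X$ with the same $K_j$-marginals as $P$. Put $B=K_k\cap\bigcup_{j<k}K_j$. Under $P^\circ$, $X_{K_k}$ is independent of the features in the earlier sets, given $X_B$. Call a set $\bigcap_jD_j$ a *box* if each $D_j$ depends only on $x_{K_j}$.

*Step 1: $P-P^\circ\to0$ uniformly on boxes.* By Lemma 1,
$$\sup_qE\log\frac{q(X)}{P^\circ(X)}=\max\Phi_0\to0.$$
Suppose $P(D)>P^\circ(D)$ for a box $D$. The mixture with class-conditional laws $P^\circ(\cdot|D)$ and $P^\circ$ lies in the closure of (6). Choose its weights so that $q(D)=P(D)$. The expected log-ratio is then the binary divergence between $P(D)$ and $P^\circ(D)$, which is at least $2(P(D)-P^\circ(D))^2$. This bounds $P-P^\circ$ from above. The lower bound follows because the complement of a box is a disjoint union of $k$ boxes.

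*Step 2: approximation by boxes.* We claim that, for every $\varepsilon>0$, any set of the form $\{\sum_jf_j>0\}$ lies between two unions of at most $N(k,\varepsilon)$ boxes whose $P^\circ$-probabilities differ by at most $\varepsilon$. This is clear for $k=1$.

For larger $k$, choose conditional quantiles $t_0(x_B)\le\dots\le t_n(x_B)$ of $f_k$. Include its extreme values, and let each open interval between consecutive quantiles have conditional probability at most $1/n$. Rounding $f_k$ down and up to these values gives an inner and an outer set. By conditional independence, their probabilities differ by at most $1/n$.

Each of the two is a union over $l$ of the sets $\{t_l(x_B)+\sum_{j<k}f_j>0\}$, intersected with sets depending only on $x_{K_k}$. Since $B$ lies in an earlier $K_j$, the induction hypothesis applies. Using it with accuracy $n^{-2}$, for large $n$, proves the claim.

*Step 3: elimination.* Let $\sigma=2\cdot1_{\{f>0\}}-1$. It equals $C$ with $P$-probability tending to one, so $E[\sigma1_D]\to0$ uniformly over sets $D$ depending on a single $x_{K_j}$. Steps 1 and 2, with inclusion–exclusion, transfer this to $P^\circ$:
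$$E^\circ\big|E^\circ[\sigma|X_{K_j}]\big|\to0\quad\text{for all }j.\tag{16}$$

Resample $X_{K_k\setminus B}$ given $X_B$, and call the new value $\sigma'$. Given both copies of $X_{K_k}$, the difference $\sigma-\sigma'$ has a fixed sign, because $\sigma$ is monotone in $f_k$. Hence
$$E^\circ|\sigma-\sigma'|\le2E^\circ\big|E^\circ[\sigma|X_{K_k}]\big|\to0.$$
For each $x_B$, fix the resampled value that minimizes the conditional discrepancy. This replaces $f_k$ by a function of $x_B$, which can be absorbed into an earlier $f_j$. Property (16) is preserved, and only $k-1$ sets remain.

Repeating the argument leaves a $\pm1$-valued function of $X_{K_1}$ that satisfies (16), which is impossible. This completes the proof of Theorem 1. □

## VI. Summary and Discussion

For two-class discrete Bayesian networks, we have established the following.

1. The limit and the asymptotic normality found in [1] hold for almost every distribution, without regularity or identifiability assumptions.
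2. A structure can be degraded by unlabeled data if and only if $\kappa\ge2$, and its worst-case degradation is then at least $1/2$. The same structures are the ones that can gain from unlabeled data when the model is correct.
3. Total reversal is possible at every labeled fraction if and only if $\kappa=\infty$. For Naive Bayes, it is possible if and only if $\lambda\ge1/d$.
4. For $2\le\kappa<\infty$, the limiting error can approximate any continuous curve on $[1/\kappa,1]$. An improvement at one labeled fraction therefore guarantees nothing at another fraction in this range.

These are worst-case asymptotic statements. The fitted posteriors in our constructions are close to $1/2$, and very large samples may be needed to observe the limits. For finite index, Lemma 5 shows that such posteriors are unavoidable in a total reversal.

Some questions remain open:

- What is the exact range of total reversal for a general structure of finite index, such as a TAN chain? We have shown that it contains $[1/\kappa,1)$ and excludes a neighborhood of $0$.
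- What is $\Delta(\lambda)$ for Naive Bayes when $\lambda<1/d$? Our results place it in $[1/2,1)$.
- How does the threshold change with more than two classes?
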